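# THE EXACT COST OF ORDINARY CROSS-VALIDATION FOR DERIVATIVE ESTIMATION IN SERIES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal effects are usually read off a regression fit that was tuned for prediction. We find the worst-case cost of this practice for polynomial and Fourier series regression with $d$ random covariates and one degree parameter, chosen from a fine geometric grid. Relative to an oracle that knows the gradient, leave-one-out cross-validation inflates the integrated squared gradient error by an asymptotic factor of at most $1+2/d$. For model averaging with a slightly inflated penalty the factor is $1+1/(d(d+2))$. No selection or averaging rule that is efficient for prediction can improve these constants. We also find the complete trade-off between any two derivative orders, and give a pilot-free rule that is efficient for all orders at once. The design density and the error variance are unknown, continuous and positive. The regression function needs Sobolev smoothness equal to the derivative order. For polynomials its smoothness must also exceed $d/2$, and the loss is downweighted at the boundary.

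## 1. Overview

In many applications the slope of a regression function matters more than its level. Consider the model

$$y_i=g(x_i)+u_i,\qquad i=1,\dots,n,\tag{1}$$

with $d$ covariates. The usual practice is to tune an estimate of $g$ by least-squares cross-validation and then report its gradient. The question is how much this loses compared with tuning for the gradient itself.

For the local-linear estimator the loss is unbounded. At a smooth nonlinear $g$, the prediction-optimal bandwidth gives a squared gradient error of order $n^{-2/(d+4)}$, while $n^{-4/(d+6)}$ is possible. One strand of work therefore builds selectors aimed at derivatives. It uses difference quotients (Rice 1986, Müller, Stadtmüller & Schmitt 1987, Charnigo, Hall & Srinivasan 2011), estimated biases (Fan & Gijbels 1995, Ruppert 1997) or unbiased risk estimates (Murin & Ercan 2026). Henderson, Li, Parmeter & Yao (2015), our starting point, avoid pilot estimates by minimizing the distance between two gradient estimators. Their theory concerns a fixed function with four derivatives. For series estimators, Comte & Marie (2023) and Chen, Christensen & Kankanala (2025) obtain adaptive rates for derivatives with Lepski-type rules.

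A second strand asks when tuning for prediction is good enough. Wahba & Wang (1990) posed this question for regularization methods and answered it, at the level of rates, for regularly decaying coefficients; see also Lukas (1993). Li & Werner (2020) show that minimizing predictive risk gives optimal rates in inverse problems. Blanchard, Hoffmann & Reiß (2018) transfer prediction bounds to a stronger norm, up to constants, for spectral cut-off in a Gaussian sequence model.

A third strand gives oracle results with constant one. For prediction loss these cover series selection (Li 1987, Andrews 1991) and model averaging (Hansen 2007, Hansen & Racine 2012, Liu & Okui 2013). In white noise models, blockwise shrinkage is sharp for derivatives too (Efromovich 1998, Cavalier & Tsybakov 2002).

We are not aware of a result that identifies the worst-case cost of tuning for the wrong derivative. This paper does so for polynomial and Fourier series with a single degree parameter, under random design and heteroskedasticity. Suppose we tune for derivatives of order $a$ and evaluate derivatives of order $r$, and put

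$$\kappa(a,r)=\frac{d+2\max(a,r)}{d+2\min(a,r)},\qquad \Phi(x)=\frac{(1+x)^2}{4x}.\tag{2}$$

The worst-case ratio to the oracle loss is $\kappa(a,r)$ for model selection and $\Phi(\kappa(a,r))$ for model averaging. These numbers do not depend on the design density, the error law or the smoothness class. They describe the best possible trade-off between two losses, even for rules that know $g$. With four covariates, averaging for prediction costs at most one part in 24 in gradient error.

The guarantee is not a consequence of prediction optimality alone. We show that it fails by a power of $n$ for Mallows averaging with the usual penalty. It also fails when each coordinate has its own degree.

Several tools are borrowed. The link between monotone shrinkage and isotonic regression is used by Beran & Dümbgen (1998). The penalty inflation follows the penalized Stein rule of Cavalier & Tsybakov (2002). Replacing a density by a squared polynomial or its reciprocal is a classical device (Szegő 1975), and $\Phi$ is the constant in Kantorovich's inequality.

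Section 2 defines the rules and states the theorems. Section 3 evaluates the constants and Section 4 concludes. Appendix A proves the theorems, using supporting lemmas from Appendix B.

## 2. The Cross-Validation Rules and Their Asymptotic Behavior

### 2.1. Informal Discussion and an Illustrative Example

Take $d=1$ and an orthonormal basis whose $k$th element has a derivative of squared norm about $k^2$. Let each coefficient be estimated with variance $1/n$, and suppose that $g$ has a single nonzero coefficient $c$, at a large index $k$.

A nested model that reaches index $k$ pays about $k/n$ for the level and $k^3/(3n)$ for the derivative. A small model pays $c^2$ and $k^2c^2$. When $c^2=k/n$, prediction is indifferent between the two, but the small model is three times worse for the derivative.

An average tuned for prediction gives each model weight $1/2$ and has derivative risk $k^3/(3n)$. The best weight for the derivative is $3/4$ on the large model, with risk $k^3/(4n)$. The ratio is $4/3$. Our main theorem shows that, asymptotically, no function is worse than this one.

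### 2.2. The Oracle Objective Function

We treat two bases together.

- **(P) Polynomials.** Here $\mathcal X=[-1,1]^d$, and $\varphi_k$, $k\in\mathbb N_0^d$, are products of orthonormal Legendre polynomials. Put $M_\alpha(x)=\prod_l(1-x_l^2)^{\alpha_l}$ and $\gamma=2$.
- **(F) Fourier series.** Here $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ and $\varphi_k(x)=(2\pi)^{-d/2}(\cos k^Tx+\sin k^Tx)$, $k\in\mathbb Z^d$. Put $M_\alpha=1$ and $\gamma=1$.

Let $\mathcal P_t$ be the span of the $\varphi_k$ with Euclidean length $|k|\le t$, and let $N(t)=\dim\mathcal P_t$. In case (P) with $d=1$ this is ordinary polynomial regression. With $f$ the density of $x_i$, derivatives of integer order $r\ge0$ are measured by

$$\|v\|_{(r)}^2=\sum_{\alpha_1+\dots+\alpha_d=r}\frac{r!}{\alpha!}\int_{\mathcal X}(\partial^\alpha v)^2M_\alpha f\,dx .\tag{3}$$

Thus $r=0$ gives prediction loss and $r=1$ gives gradient loss. The weight $M_\alpha$ acts as a trimming function.

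Choose $\tau=\tau_n\to\infty$ and $\vartheta>0$, and set

$$\eta=1/\log\tau,\qquad t_j=\tau(1+\eta)^j .$$

Let $I$ be the first index with $t_I\ge\tau^2$, and $J$ the last with $t_J\le n^\vartheta$. Let $\hat g_j$ be the least-squares fit on $\mathcal P_{t_j}$, with $\hat g_{-1}=0$. For weights with $\lambda_j=1$ when $j\le I$, define

$$\hat g[\lambda]=\sum_{j=0}^J\lambda_j(\hat g_j-\hat g_{j-1}),\qquad L_r(\lambda)=\|\hat g[\lambda]-g\|_{(r)}^2 .$$

We use three sets of weights, $\Lambda^S\subset\Lambda^A\subset\Lambda^B$.

- *Blockwise shrinkage*, $\Lambda^B$, allows any $\lambda_j\in[0,1]$.
- *Averaging*, $\Lambda^A$, also requires $\lambda$ to be nonincreasing. This gives all convex combinations of $\hat g_I,\dots,\hat g_J$.
- *Selection*, $\Lambda^S$, further requires $\lambda_j\in\{0,1\}$. This gives the fits $\hat g_I,\dots,\hat g_J$ themselves.

The inefficiency of $\lambda$ within a set $\Lambda$ is

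$$\mathcal I_r(\lambda,\Lambda)=\frac{L_r(\lambda)}{\min_{\lambda'\in\Lambda}L_r(\lambda')}.$$

The oracle in the denominator knows $g$ and minimizes the realized loss.

### 2.3. Feasible Criteria

Write $\|v\|_n^2=n^{-1}\sum_iv(x_i)^2$. Let $CV_j=n^{-1}\sum_i[y_i-\hat g_{j,-i}(x_i)]^2$ be the ordinary leave-one-out score. Put

$$e_j=\|\hat g_j-\hat g_{j-1}\|_n^2,\qquad \hat\nu_j=\tfrac12(e_j+CV_j-CV_{j-1}).$$

Fix a real number $a\ge0$, the order for which we tune.

The selection rule $\hat\lambda^{S,a}$ chooses the model $j\in\{I,\dots,J\}$ that minimizes

$$\sum_{I<k\le j}t_k^{2a}(CV_k-CV_{k-1}).\tag{4}$$

For $a=0$ this is ordinary leave-one-out cross-validation.

The averaging rule $\hat\lambda^{A,a}$ minimizes over $\Lambda^A$

$$\sum_{j>I}t_j^{2a}\big[(1-\lambda_j)^2e_j+2(1+\eta)\lambda_j\hat\nu_j\big].\tag{5}$$

For $a=0$ this is Mallows averaging, with each model penalized by $1+\eta$ times the gap between its leave-one-out and in-sample errors.

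The blockwise rule $\hat\lambda^B$ minimizes (5) over $\Lambda^B$, and does not depend on $a$. None of these rules uses a pilot fit or an estimate of $f$.

### 2.4. Theoretical Properties

**Assumption 2.1.** The pairs $(x_i,u_i)$ are i.i.d. The density $f$ is continuous and strictly positive on $\mathcal X$.

**Assumption 2.2.** $E(u_i|x_i)=0$. The function $\sigma^2(x)=E(u_i^2|x_i=x)$ is continuous and strictly positive on $\mathcal X$, and $E(u_i^4|x_i)$ is bounded.

**Assumption 2.3.** $g$ belongs to $\mathcal G(m,L)=\{\sum_kg_k\varphi_k:\sum_k(1+|k|)^{2m}g_k^2\le L^2\}$, where $m>(\gamma-1)d/2$.

**Assumption 2.4.** $\tau\to\infty$, $\tau=n^{o(1)}$ and $0<\vartheta<1/(\gamma d)$.

The rules do not use $m$ or $L$, and the smallest degree may diverge arbitrarily slowly. For gradients, Assumption 2.3 holds with $m=1$ for Fourier series in every dimension, and for polynomials when $d=1$. No regular decay of the coefficients is assumed.

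**Theorem 2.1.** *Under Assumptions 2.1 to 2.4, for every real $a\ge0$ and every integer $0\le r\le m$, uniformly over $g\in\mathcal G(m,L)$:*

*(i)* $\ \mathcal I_r(\hat\lambda^{S,a},\Lambda^S)\le\kappa(a,r)+o_p(1)$;

*(ii)* $\ \mathcal I_r(\hat\lambda^{A,a},\Lambda^A)\le\Phi(\kappa(a,r))+o_p(1)=1+\dfrac{(r-a)^2}{(d+2a)(d+2r)}+o_p(1)$;

*(iii)* $\ \mathcal I_r(\hat\lambda^{B},\Lambda^B)=1+o_p(1)$.

The case $a=0$, $r=1$ gives the constants in the abstract. The case $a=r$ shows that reweighting the increments of the ordinary cross-validation curve is enough to match the derivative oracle. Part (iii) carries the white noise results cited in Section 1 over to an unknown random design with heteroskedastic errors.

The next theorem shows that the constants in (i) and (ii) belong to the problem rather than to our rules. Write $\Psi^S=\kappa$ and $\Psi^A=\Phi\circ\kappa$.

**Theorem 2.2.** *Let Assumptions 2.1, 2.2 and 2.4 hold. Let $0\le r_1<r_2$ be integers and $a\in[r_1,r_2]$. There are a fixed $g\in C^\infty(\mathcal X)$ and a sequence of sample sizes along which, for both $Z=S$ and $Z=A$,*

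$$\min_{\lambda\in\Lambda^Z}\ \max_{i=1,2}\ \frac{\mathcal I_{r_i}(\lambda,\Lambda^Z)}{\Psi^Z(a,r_i)}\ \xrightarrow{p}\ 1 .$$

**Corollary 2.1.** *In the setting of Theorem 2.2, suppose that a rule with values in $\Lambda^Z$, possibly depending on $g$, satisfies $\mathcal I_{r_i}\le A_i+o_p(1)$ for $i=1,2$ at every $g\in C^\infty(\mathcal X)$. Then*

$$A_1A_2\ge\kappa(r_1,r_2)\quad(Z=S),\qquad \operatorname{arcosh}\sqrt{A_1}+\operatorname{arcosh}\sqrt{A_2}\ge\tfrac12\log\kappa(r_1,r_2)\quad(Z=A).$$

*Every pair $A_1,A_2\ge1$ that gives equality is achieved by $\hat\lambda^{Z,a}$ for some $a\in[r_1,r_2]$.*

Taking $r_1=0$ and $A_1=1$ shows that no prediction-efficient rule beats the constants of Theorem 2.1 with $a=0$. By part (iii) of that theorem, the conflict between losses disappears once the weights need not be monotone.

The last theorem shows that the penalty inflation and the nesting of the models both matter.

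**Theorem 2.3.** *Let Assumptions 2.1, 2.2 and 2.4 hold.*

*(i) Let $g=0$, and let the $u_i$ be standard normal and independent of the $x_i$. Let $\check\lambda$ minimize (5) over $\Lambda^A$ with $a=0$ and with $(1+\eta)\hat\nu_j$ replaced by the usual Mallows penalty $[N(t_j)-N(t_{j-1})]/n$. Then for every $r\ge1$,*

$$\liminf_nP\{\mathcal I_r(\check\lambda,\Lambda^A)\ge n^{r\vartheta}\}>0 .$$

*(ii) Let $d\ge2$ and let $f$ be constant. For $b\in\mathbb N_0^d$ with $|b|\le t_J$, let $\tilde g_b$ be the least-squares fit on the span of $\{\varphi_k:|k_l|\le b_l\text{ for all }l\}$. For any $m\ge1$ and $L>0$ there are $c>0$ and $g_n\in\mathcal G(m,L)$ with the following property. With probability tending to one, every $b$ satisfies*

$$\|\tilde g_b-g_n\|_{(r)}^2\ge n^c\min_{b'}\|\tilde g_{b'}-g_n\|_{(r)}^2$$

*for at least one of $r=0$ and $r=1$.*

## 3. Numerical Values of the Constants

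Table 1 evaluates Theorems 2.1 and 2.2. The entries are asymptotic worst cases, not simulation results.

**Table 1.** Worst-case ratio of squared error to the oracle's squared error.

| Tuned for | Evaluated on | Rule | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|---|
| Prediction | Gradient | Selection | 3 | 2 | 5/3 | 3/2 |
| Prediction | Gradient | Averaging | 4/3 | 9/8 | 16/15 | 25/24 |
| Prediction | Second derivatives | Selection | 5 | 3 | 7/3 | 2 |
| Prediction | Second derivatives | Averaging | 9/5 | 4/3 | 25/21 | 9/8 |
| Balanced | Level and gradient | Selection | 1.732 | 1.414 | 1.291 | 1.225 |
| Balanced | Level and gradient | Averaging | 1.077 | 1.030 | 1.016 | 1.010 |

The balanced rows use $d+2a=\sqrt{d(d+2)}$, which equalizes the two costs. Because $\kappa$ is symmetric, the first two rows also give the cost to the level of tuning for the gradient. Every cost falls as the dimension grows, because most of the variance of a fit then comes from terms near its top degree.

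## 4. Concluding Remarks

For nested polynomial and Fourier fits, a criterion designed for the gradient can gain at most a known factor over ordinary cross-validation. With averaging that factor is close to one, provided the penalty is inflated slightly. With a separate degree for each coordinate, the level and the gradient can require very different fits. This supports gradient-specific criteria in the setting closest to the bandwidth vectors of Henderson et al. (2015).

Our results are asymptotic and hold in probability. They concern the sum (3) over all partial derivatives of a given order, not each partial derivative separately. They do not cover kernel estimators or splines. It would be useful to know the corresponding constant for local polynomials when both degree and bandwidth are cross-validated.

## Appendix A. Proofs of Theorems 2.1 to 2.3

The following notation is used in both appendices.

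1. $\|\cdot\|=\|\cdot\|_{(0)}$ is the $L^2(f)$ norm, and $X=(x_1,\dots,x_n)$. The constants $c,C>0$ may change from line to line. "W.p.a.1" means with probability approaching one. All probability statements in Lemmas A.1 and A.2 are uniform over $\mathcal G(m,L)$.

2. $\Pi_0$ is the empirical projection onto $\mathcal P_{t_0}$. For $j\ge1$, $\Pi_j$ is the empirical projection onto the part of $\mathcal P_{t_j}$ that is empirically orthogonal to $\mathcal P_{t_{j-1}}$. W.p.a.1 it has rank $n_j=N(t_j)-N(t_{j-1})$, with $n_0=N(t_0)$. Since $N(t)=c_dt^d+O(t^{d-1})$ and $\eta\tau\to\infty$, we have $n_j\ge c\eta t_j^d$.

3. We put
$$\theta_j=\Pi_jg,\quad \xi_j=\Pi_ju,\quad s_j=\|\theta_j\|_n^2,\quad \nu_j=E(\|\xi_j\|_n^2|X),\quad V_j=\sum_{k\le j}\nu_k .$$
Then $\hat g_j-\hat g_{j-1}=\theta_j+\xi_j$ and $cn_j/n\le\nu_j\le Cn_j/n$.

4. $E_t(v)=\min_{p\in\mathcal P_t}\|v-p\|$. We set $Q_0(v)=\|v\|^2$ and $Q_r(v)=\int_0^\infty2rt^{2r-1}E_t(v)^2dt$ for $r\ge1$.

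5. $\bar g$ is the $L^2(f)$ projection of $g$ onto $\mathcal P_{t_J}$, $\rho=g-\bar g$, and
$$R_r(\lambda)=\sum_{j=0}^Jt_j^{2r}\big[(1-\lambda_j)^2s_j+\lambda_j^2\nu_j\big]+Q_r(\rho).$$

**Proof of Theorem 2.1.** By Lemma A.2 it is enough to prove the three bounds with $R_r$ in place of $L_r$. The terms with $j\le I$ and the term $Q_r(\rho)$ are nonnegative and common to all $\lambda$, so we may drop them.

Put $s_j'=t_j^{2a}s_j$, $\nu_j'=t_j^{2a}\nu_j$ and $w_j=t_j^{2(r-a)}$. By Lemma A.1(iii), uniformly in $j\ge I$, the $\nu'$-weighted mean of $w$ over $[0,j]$ is

$$(1+o_p(1))\,\frac{d+2a}{d+2r}\,w_j .$$

Since $w$ is monotone, its mean over any interval $[i,j]$ lies between this value and $w_j$. Hence Lemma A.3 applies to $(s',\nu',w)$ on $(I,J]$, with a constant $\kappa_n=\kappa(a,r)+o_p(1)$. By Lemma A.1(i) and (ii), w.p.a.1 we also have, for all $j\ge 1$,

$$e_j=(1+O(\eta^2))(s_j+\nu_j),\qquad\hat\nu_j=(1+O(\eta^2))\nu_j.\tag{A.1}$$

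*Part (i).* Let $\hat j$ minimize (4), and note that $CV_k-CV_{k-1}=2\hat\nu_k-e_k$. Let $j$ be any other candidate.

If $j>\hat j$, then $\sum t_k^{2a}(e_k-2\hat\nu_k)\le0$ over every initial segment of $B=(\hat j,j]$. By (A.1), $\sum s'\le(1+\eta)\sum\nu'$ over every such segment. Lemma A.3(a) gives

$$\sum_Bws'\le(1+\eta)\kappa_n\sum_Bw\nu'.$$

The risks of the two models differ only on $B$, where $\hat j$ pays the left sum and $j$ pays the right sum.

If $j<\hat j$, then in the same way $\sum s'\ge(1+\eta)^{-1}\sum\nu'$ over every final segment of $B=(j,\hat j]$. Lemma A.3(b) gives $\sum_Bw\nu'\le(1+\eta)\kappa_n\sum_Bws'$. In both cases the risk ratio is at most $(1+\eta)\kappa_n$.

*Part (ii).* Let $\lambda^*$ minimize $\sum_{j>I}[(1-\lambda_j)^2s_j'+\lambda_j^2\nu_j']$ over $\Lambda^A$. This problem and (5) are both monotone least-squares problems. With indices in $(I,J]$, Theorem B.1 gives

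$$1-\lambda_j^*=\max_{i\le j}\min_{l\ge j}\frac{\sum_{k=i}^l\nu_k'}{\sum_{k=i}^l(s_k'+\nu_k')},\qquad
1-\hat\lambda_j^{A,a}=\min\Big\{1,\ \max_{i\le j}\min_{l\ge j}\frac{(1+\eta)\sum_{k=i}^lt_k^{2a}\hat\nu_k}{\sum_{k=i}^lt_k^{2a}e_k}\Big\}.$$

By (A.1), each fraction in the second formula is between $1$ and $1+2\eta$ times the corresponding fraction in the first. Therefore

$$0\le\hat\lambda_j^{A,a}\le\lambda_j^*,\qquad1-\hat\lambda_j^{A,a}\le(1+2\eta)(1-\lambda_j^*).\tag{A.2}$$

It follows that $R_r(\hat\lambda^{A,a})\le(1+2\eta)^2R_r(\lambda^*)$. Lemma A.3(c) completes the proof.

*Part (iii).* W.p.a.1, $\hat\lambda_j^B=(1-(1+\eta)\hat\nu_j/e_j)_+$. By (A.1) these weights satisfy (A.2) with $\lambda_j^*=s_j/(s_j+\nu_j)$. This $\lambda^*$ minimizes $R_r$ over $\Lambda^B$ for every $r$. □

**Proof of Theorem 2.2.** For each large $n$, let $k$ be the first index with $t_k\ge\tau^3$. Choose $\psi_n\in\mathcal P_{t_k}$ with $\|\psi_n\|=1$ that is orthogonal in $L^2(f)$ to $\mathcal P_{t_{k-1}}$. With $\bar\sigma^2$ as in Lemma B.3, set

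$$g_n=c_n\psi_n,\qquad c_n^2=\frac d{d+2a}\,\frac{\bar\sigma^2N(t_k)}n .$$

The degree of $\psi_n$ is $n^{o(1)}$. By Lemma B.1 and the Markov and Bernstein inequalities for polynomials, $\|g_n\|_{C^l}\to0$ for each $l$.

We can therefore choose sample sizes $n(1)<n(2)<\cdots$ such that $g_{n(1)},\dots,g_{n(l)}$ lie in $\mathcal P_{\tau_{n(l+1)}}$ and $\|g_{n(l+1)}\|_{C^l}\le e^{-n(l)}$. The function $g=\sum_lg_{n(l)}$ is in $C^\infty$, so Assumption 2.3 holds for every $m$ and some $L$.

At $n=n(l)$ we have $g=p+g_n+h$, where $p\in\mathcal P_{t_0}$ and $\|h\|_{C^l}\le2e^{-n}$. By Lemma B.1, both $\|g_n\|_n$ and the empirical distance from $g_n$ to $\mathcal P_{t_{k-1}}$ equal $(1+o_p(1))c_n$. Hence

$$s_k=(1+o_p(1))c_n^2,\qquad\sum_{1\le j<k}s_j=o_p(c_n^2),\qquad\sum_{j>k}s_j\le4e^{-2n}.$$

Also $Q_r(\rho)\le Q_r(h)\le Ce^{-2n}$, by Lemma B.2. Put

$$U_r=\frac d{d+2r}\,\frac{\bar\sigma^2t_k^{2r}N(t_k)}n,\qquad z_r=\frac{d+2r}{d+2a},\qquad F_z(b)=(1-b)^2z+b^2 .$$

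A nonincreasing $\lambda$ has $\lambda_j\ge\lambda_k$ for $j\le k$. So Lemma A.1(iii) gives, uniformly over $\Lambda^A$,

$$R_r(\lambda)\ge(1-o_p(1))\,U_rF_{z_r}(\lambda_k).$$

Since $t_k/t_I\to\infty$, the weights equal to $b$ on $(I,k]$ and to zero beyond $k$ have $R_r=U_r[F_{z_r}(b)+o_p(1)]$. By Lemma A.2 the same statements hold for $L_r$. Note that $z_{r_2}=\kappa(a,r_2)$ and $z_{r_1}=1/\kappa(a,r_1)$.

For selection, either $\lambda_k=0$ or $\lambda_k=1$. In the first case, comparison with $b=1$ gives $\mathcal I_{r_2}\ge z_{r_2}-o_p(1)$. In the second, comparison with $b=0$ gives $\mathcal I_{r_1}\ge1/z_{r_1}-o_p(1)$.

For averaging, $F_z$ is convex with minimum value $z/(1+z)$ at $b=z/(1+z)$, and $F_z(1/2)/\min F_z=\Phi(z)=\Phi(1/z)$. If $\lambda_k\le1/2$, this gives $\mathcal I_{r_2}\ge\Phi(z_{r_2})-o_p(1)$. If $\lambda_k\ge1/2$, it gives $\mathcal I_{r_1}\ge\Phi(z_{r_1})-o_p(1)$.

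These are the required lower bounds. The matching upper bounds follow from Theorem 2.1. □

**Proof of Corollary 2.1.** As $a$ runs through $[r_1,r_2]$, the pair $(\kappa(a,r_1),\kappa(a,r_2))$ runs through all pairs of numbers at least one whose product is $\kappa(r_1,r_2)$. Also $\Phi(x)=\cosh^2(\frac12\log x)$. Theorem 2.1 therefore achieves every case of equality. If the stated inequality failed, some $a$ would satisfy $A_i<\Psi^Z(a,r_i)$ for both $i$. This contradicts Theorem 2.2. □

**Proof of Theorem 2.3.** *Part (i).* Condition on a design of full rank. The variables $ne_j$ are independent and $\chi^2_{n_j}$ distributed. Let $W_j=\sum_{I<k\le j}(ne_k-n_k)$ and $N=N(t_J)$. Let $j^*$ be the last index with $t_{j^*}\le t_J/2$.

By Kolmogorov's inequality, $\max_{j\le j^*}|W_j|\le2\sqrt N$ with probability at least $1/2$. The increment $W_J-W_{j^*}$ is independent of this event. It is a centered chi-square variable with at least $N/3$ degrees of freedom, so it exceeds $5\sqrt N$ with probability bounded away from zero. Finally, $\sum_kne_k\le2N$ w.p.a.1. On these three events, Theorem B.1 gives

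$$\check\lambda_{j^*}\ge\min_{I<i\le j^*}\frac{W_J-W_{i-1}}{\sum_{k=i}^Jne_k}\ge\frac1{2\sqrt N}.$$

Monotonicity and Lemma A.1(iii) then give $R_r(\check\lambda)\ge ct_J^{2r}/n$. The smallest model has $R_r\le Ct_I^{d+2r}/n=n^{-1+o(1)}$. Since $t_J\ge n^\vartheta/2$, Lemma A.2 proves the claim.

*Part (ii).* Let $D=\lceil n^{c'}\rceil$ with $c'>0$ small. Put $k'=(D^2,0,\dots,0)$, $k''=(0,D^3,0,\dots,0)$ and

$$g_n=(D^5/n)^{1/2}\varphi_{k'}+(D^4/n)^{1/2}\varphi_{k''}.$$

For $c'$ small enough and $n$ large, $g_n\in\mathcal G(m,L)$, both terms are uniformly bounded, and $|k'+k''|\le t_J$.

Take $b=k'$ or $b=k''$. The omitted term is bounded and orthogonal to the model space. So the error of $\tilde g_b$ is minus the omitted term, plus an element of the model space whose squared norm is $O_p(\text{dimension}/n)$. Using (B.1) below,

$$\|\tilde g_{k'}-g_n\|_{(0)}^2=O_p(D^4/n),\qquad\|\tilde g_{k''}-g_n\|_{(1)}^2=O_p(D^9/n).$$

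Now take any $b$. There are three cases.

- If its space omits $\varphi_{k''}$, its gradient loss is at least $cD^{10}/n$.
- If its space omits $\varphi_{k'}$, its prediction loss is at least $cD^5/n$.
- If its space contains both, it contains the fixed space indexed by $k'+k''$, which has dimension at least $D^5$. Then $\|\tilde g_b-g_n\|_n^2$ is at least the squared empirical norm of the projection of $u$ onto that fixed space. By Chebyshev's inequality and Lemma B.1, w.p.a.1 the prediction loss of every such $b$ is at least $cD^5/n$.

In each case one of the two ratios exceeds $D^{1/2}$, w.p.a.1. □

**Lemma A.1.** *Under Assumptions 2.1 to 2.4:*

*(i) W.p.a.1, $\big|\|\xi_j\|_n^2-\nu_j\big|\le\eta^2\nu_j$ and $|\langle\theta_j,\xi_j\rangle_n|\le\eta^2\sqrt{s_j\nu_j}$ for all $j$.*

*(ii) W.p.a.1, $|\hat\nu_j-\nu_j|\le\eta^2\nu_j$ for all $j\ge1$.*

*(iii) Uniformly in $j$, $V_j=(1+o_p(1))\bar\sigma^2N(t_j)/n$. For fixed $b\ge0$, uniformly in $j\ge I$,*

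$$\sum_{k\le j}t_k^{2b}\nu_k=(1+o_p(1))\frac d{d+2b}\,t_j^{2b}V_j .$$

**Proof.** (i) The fourth moment condition gives

$$\operatorname{Var}(\|\xi_j\|_n^2|X)\le Cn_j/n^2,\qquad\operatorname{Var}(\langle\theta_j,\xi_j\rangle_n|X)\le Cs_j/n .$$

By Chebyshev's inequality, the total failure probability is at most $C\eta^{-4}\sum_jn_j^{-1}\le C\eta^{-6}\tau^{-d}\to0$.

(ii) Let $\ell_{ij}$ and $\hat u_{ij}$ be the leverages and residuals of $\hat g_j$. By Lemma B.1, w.p.a.1, $\ell_{ij}\le Ct_j^{\gamma d}/n\le Cn^{-c}$ for all $i$ and $j$. The leave-one-out residual is $\hat u_{ij}/(1-\ell_{ij})$. Hence

$$\hat V_j:=\tfrac12\big(CV_j-\|y-\hat g_j\|_n^2\big)=(1+O(n^{-c}))\,n^{-1}\sum_i\ell_{ij}\hat u_{ij}^2,\qquad\hat\nu_j=\hat V_j-\hat V_{j-1}.$$

The quantity $n^{-1}\sum_i\ell_{ij}u_i^2$ has conditional mean $V_j$ and conditional variance at most $CN(t_j)/n^2$. As in (i), w.p.a.1 it lies within $\eta^4V_j$ of $V_j$ for all $j$.

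It remains to replace $u_i$ by $\hat u_{ij}$. We have

$$n^{-1}\sum_i\ell_{ij}(\hat u_{ij}-u_i)^2\le CV_j\,t_j^{(\gamma-1)d}\|\hat g_j-g\|_n^2,\qquad E\|\hat g_j-g\|_n^2\le C(t_j^{-2m}+t_j^d/n).$$

By Markov's inequality, the probability that $t_j^{(\gamma-1)d}\|\hat g_j-g\|_n^2>\eta^8$ for some $j$ is at most

$$C\eta^{-9}\big(\tau^{(\gamma-1)d-2m}+n^{\gamma d\vartheta-1}\big)\to0 .$$

The triangle inequality now gives $\hat V_j=(1+O(\eta^4))V_j$ for all $j$. Since $\nu_j\ge c\eta V_j$, claim (ii) follows.

(iii) We have $V_j=n^{-1}\sum_i\ell_{ij}\sigma^2(x_i)$. By Lemma B.1, $n\ell_{ij}=(1+o_p(1))K_{t_j}(x_i)$ uniformly in $i$ and $j$. The average $n^{-1}\sum_i\sigma^2(x_i)K_{t_j}(x_i)$ has mean $(1+o(1))\bar\sigma^2N(t_j)$, by Lemma B.3. Its variance is at most $Ct_j^{\gamma d}N(t_j)/n$. Chebyshev's inequality and a union bound give the first claim.

For the second claim, sum by parts:

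$$\sum_{k\le j}t_k^{2b}\nu_k=t_j^{2b}V_j-\sum_{k<j}(t_{k+1}^{2b}-t_k^{2b})V_k .$$

Because $\eta\to0$ and $t_I/t_0\to\infty$, the last sum equals $\big(\frac{2b}{d+2b}+o_p(1)\big)t_j^{2b}V_j$. □

**Lemma A.2.** *Under Assumptions 2.1 to 2.4, for each integer $0\le r\le m$, $L_r(\lambda)=(1+o_p(1))R_r(\lambda)$ uniformly over $\lambda\in\Lambda^B$.*

**Proof.** Let $v=\hat g[\lambda]-g$. We first show that $Q_r(v)=(1+o_p(1))R_r(\lambda)$.

Since $\rho$ is orthogonal to $\mathcal P_{t_J}$,

$$Q_r(v)=Q_r(\hat g[\lambda]-\bar g)+Q_r(\rho),\qquad Q_r(\rho)\ge t_J^{2r}\|\rho\|^2 .$$

Let $g^\circ=\sum_{j\le J}\theta_j$. Then $g^\circ-\bar g$ is the least-squares fit to the values $\rho(x_i)$. Let $\psi$ be the vector formed by an $L^2(f)$-orthonormal basis of $\mathcal P_{t_J}$. The vector $n^{-1}\sum_i\psi(x_i)\rho(x_i)$ has mean zero, and its expected squared length is at most $Ct_J^{\gamma d}\|\rho\|^2/n$. With Lemma B.1 this gives

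$$Q_r(g^\circ-\bar g)\le t_J^{2r}\|g^\circ-\bar g\|^2=o_p(1)\,Q_r(\rho).$$

As $Q_r^{1/2}$ is a seminorm, we may replace $\hat g[\lambda]-\bar g$ by

$$v^\circ=\hat g[\lambda]-g^\circ=\sum_jv_j,\qquad v_j=(\lambda_j-1)\theta_j+\lambda_j\xi_j .$$

The $v_j$ are empirically orthogonal. By Lemma A.1(i), $\|v_j\|_n^2=(1+O(\eta^2))[(1-\lambda_j)^2s_j+\lambda_j^2\nu_j]$. With Lemma B.1 this settles the case $r=0$.

Let $r\ge1$. By Lemma B.1, for all $t\le t_J$ simultaneously, $E_t(v^\circ)$ is $1+o_p(1)$ times the empirical distance from $v^\circ$ to $\mathcal P_t$. For $t_{j-1}\le t<t_j$, with $t_{-1}=0$, the square of that distance lies between $\sum_{k>j}\|v_k\|_n^2$ and $\sum_{k\ge j}\|v_k\|_n^2$. Integrating over $t$,

$$(1-o_p(1))\sum_{k\ge1}t_{k-1}^{2r}\|v_k\|_n^2\le Q_r(v^\circ)\le(1+o_p(1))\sum_{k\ge0}t_k^{2r}\|v_k\|_n^2 .$$

The term with $k=0$ is $O_p(t_0^{d+2r}/n)$. It is negligible, because $R_r(\lambda)\ge ct_I^{d+2r}/n$ w.p.a.1. Also $t_k/t_{k-1}\to1$. This proves that $Q_r(v)=(1+o_p(1))R_r(\lambda)$.

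Finally, $\|v\|^2=(1+o_p(1))R_0(\lambda)\le(1+o_p(1))\tau^{-2r}R_r(\lambda)$. Lemma B.2, applied with arbitrarily small $\epsilon$, completes the proof. □

**Lemma A.3.** *Let $s_j\ge0$ and $\nu_j>0$ be indexed by a finite interval of integers, and let $w_j>0$ be monotone. Suppose that, for some $\kappa\ge1$ and every subinterval $[i,j]$,*

$$\kappa^{-1}w_j\le\frac{\sum_{k=i}^jw_k\nu_k}{\sum_{k=i}^j\nu_k}\le\kappa w_j .$$

*Let $B$ be a subinterval and $\mu\ge0$.*

*(a) If $\sum(s-\mu\nu)\le0$ over every initial segment of $B$, then $\sum_Bws\le\kappa\mu\sum_Bw\nu$.*

*(b) If $\sum(s-\mu\nu)\ge0$ over every final segment of $B$, then $\sum_Bws\ge\kappa^{-1}\mu\sum_Bw\nu$.*

*(c) Let $\lambda^*$ minimize $\sum[(1-\lambda)^2s+\lambda^2\nu]$ over nonincreasing sequences. Then, for every nonincreasing $\lambda$,*

$$\sum w[(1-\lambda^*)^2s+(\lambda^*)^2\nu]\le\Phi(\kappa)\sum w[(1-\lambda)^2s+\lambda^2\nu].$$

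**Proof.** Let $j$ be the right endpoint of $B$.

(a) If $w$ is nonincreasing, summation by parts gives $\sum_Bw(s-\mu\nu)\le0$. If $w$ is nondecreasing, then $\sum_Bws\le w_j\mu\sum_B\nu\le\kappa\mu\sum_Bw\nu$.

(b) If $w$ is nondecreasing, summation by parts gives $\sum_Bw(s-\mu\nu)\ge0$. If $w$ is nonincreasing, then $\sum_Bws\ge w_j\mu\sum_B\nu\ge\kappa^{-1}\mu\sum_Bw\nu$.

(c) It suffices to prove the inequality on each level set $B$ of $\lambda^*$. By Theorem B.1, $\lambda^*=\mu/(1+\mu)$ on $B$, where $\mu=\sum_Bs/\sum_B\nu$, and the hypotheses of (a) and (b) hold on $B$. If $\mu=0$, the left side vanishes on $B$. So assume $\mu>0$.

Let $\lambda'$ minimize the $w$-weighted risk on $B$ over nonincreasing sequences. Let $B_1,\dots,B_p$ be its level sets, from left to right. On $B_i$ we have $\lambda'=\mu_i/(1+\mu_i)$, where

$$\mu_i=\frac{\sum_{B_i}ws}{\sum_{B_i}w\nu},\qquad\mu_1>\dots>\mu_p .$$

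Apply (a) to $B_1$ and (b) to $B_p$. This gives $\mu_1\le\kappa\mu$ and $\mu_p\ge\mu/\kappa$. Hence $z_i=\mu_i/\mu$ lies in $[1/\kappa,\kappa]$ for every $i$.

On $B_i$, the weighted risks of $\lambda^*$ and $\lambda'$ are $\sum_{B_i}w\nu$ times $(\mu_i+\mu^2)/(1+\mu)^2$ and $\mu_i/(1+\mu_i)$, respectively. Their ratio is

$$1+\frac{(z_i-1)^2}{z_i}\cdot\frac{\mu}{(1+\mu)^2}\le1+\frac{(z_i-1)^2}{4z_i}=\Phi(z_i)\le\Phi(\kappa).$$

Summing over $i$ proves (c). □

## Appendix B. Supporting Lemmas

We first record the standard facts on monotone regression used above (Robertson, Wright & Dykstra 1988, Chapter 1).

**Theorem B.1.** *Let $q_j>0$, and let $\mathrm{Av}(i,l)=\sum_{k=i}^lq_kb_k/\sum_{k=i}^lq_k$. The nonincreasing sequence that minimizes $\sum_jq_j(\lambda_j-b_j)^2$ is*

$$\lambda_j=\min_{i\le j}\max_{l\ge j}\mathrm{Av}(i,l).$$

*On each level set, its value equals the average over that set. Initial segments of the set have averages at most this value, and final segments have averages at least this value. Under the additional constraint $0\le\lambda_j\le1$, the minimizer is obtained by truncation.*

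Define $K_t(x)=\sup_{p\in\mathcal P_t}p(x)^2/\|p\|^2$. This is the sum of squares of any $L^2(f)$-orthonormal basis of $\mathcal P_t$, so $\int K_tf=N(t)$. A superscript or second subscript 1 indicates that $f$ is replaced by the constant 1. In both cases (P) and (F), products of elements of $\mathcal P_t$ and $\mathcal P_{t'}$ lie in $\mathcal P_{t+t'}$.

**Lemma B.1.** *Under Assumptions 2.1 and 2.4, $K_t(x)\le Ct^{\gamma d}$ for $t\ge1$, and*

$$\sup_{0\ne p\in\mathcal P_{t_J}}\Big|\frac{\|p\|_n^2}{\|p\|^2}-1\Big|=o_p(1).$$

*Consequently $n\ell_{ij}=(1+o_p(1))K_{t_j}(x_i)$ uniformly in $i$ and $j$.*

**Proof.** We have $K_t\le CK_t^1=C\sum_{|k|\le t}\varphi_k^2$. In case (F) each $\varphi_k$ is bounded by a constant. In case (P), $\varphi_k^2\le\prod_l(k_l+1/2)$. This gives the first bound.

By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), the supremum exceeds $\delta\in(0,1)$ with probability at most

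$$2N(t_J)\exp\big\{-n\delta^2/(3\sup_xK_{t_J}(x))\big\}.$$

This tends to zero because $\gamma d\vartheta<1$. The last claim follows from $n\ell_{ij}=\sup_{p\in\mathcal P_{t_j}}p(x_i)^2/\|p\|_n^2$. □

**Lemma B.2.** *Let Assumption 2.1 hold, and let $r\ge1$ be an integer. For each $\epsilon>0$ there is $C_\epsilon$ such that every $v=\sum_kv_k\varphi_k$ with $\sum_k(1+|k|)^{2r}v_k^2<\infty$ satisfies*

$$\big|\,\|v\|_{(r)}^2-Q_r(v)\big|\le\epsilon Q_r(v)+C_\epsilon\|v\|^2 .$$

**Proof.** The functions $\partial^\alpha\varphi_k$ are orthogonal with respect to the weight $M_\alpha$. In case (P) this is the orthogonality of the associated Legendre functions, and the squared norms are $\prod_l(k_l+\alpha_l)!/(k_l-\alpha_l)!$, read as zero if some $k_l<\alpha_l$. In case (F) the squared norms are $\prod_lk_l^{2\alpha_l}$. By the multinomial theorem,

$$\|v\|_{(r),1}^2=\sum_k\omega_r(k)v_k^2,\qquad\omega_r(k)=|k|^{2r}+O(1+|k|^{2r-1}).\tag{B.1}$$

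Also $Q_r^1(v)=\sum_k|k|^{2r}v_k^2$. Since $f$ is bounded above and below, it is enough by density to treat smooth $v$.

Write $A\preceq B$ if $A\le(1+C\epsilon)B+C_\epsilon\|v\|^2$, where $C$ does not depend on $\epsilon$. By the Weierstrass theorem, there are $D$ and strictly positive $p_1,p_2\in\mathcal P_D$ such that $f/p_1^2$ and $fp_2^2$ take values in $[1-\epsilon,1+\epsilon]$.

Let $\psi$ be $p_1$ or $1/p_2$. Apply Leibniz's rule to $\psi v$, and use $M_\alpha\le M_{\alpha'}$ for $\alpha'\le\alpha$. The terms in which a derivative falls on $\psi$ have total norm at most $C_\epsilon\sum_{r'<r}\|v\|_{(r'),1}$. By (B.1), this is at most $\epsilon\|v\|_{(r)}+C_\epsilon'\|v\|$. Therefore

$$\|v\|_{(r)}^2\preceq\|\psi v\|_{(r),1}^2\preceq\|v\|_{(r)}^2 .\tag{B.2}$$

Set $\mathcal P_t=\{0\}$ for $t<0$. The inclusions $p_1\mathcal P_t\subset\mathcal P_{t+D}$ and $p_2\mathcal P_{t-D}\subset\mathcal P_t$ give

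$$(1-\epsilon)E^1_{t+D}(p_1v)^2\le E_t(v)^2\le(1+\epsilon)E^1_{t-D}(v/p_2)^2 .$$

Multiply by $2rt^{2r-1}$ and integrate over $t>0$. The result is

$$(1-\epsilon)\sum_k(|k|-D)_+^{2r}(p_1v)_k^2\le Q_r(v)\le(1+\epsilon)\sum_k(|k|+D)^{2r}(v/p_2)_k^2 .$$

Both multipliers are asymptotic to $\omega_r(k)$ as $|k|\to\infty$. So (B.1) and (B.2) give $\|v\|_{(r)}^2\preceq Q_r(v)\preceq\|v\|_{(r)}^2$. Rescaling $\epsilon$ proves the lemma. □

**Lemma B.3.** *Under Assumptions 2.1 and 2.2, $N(t)^{-1}\int\sigma^2K_tf$ converges, as $t\to\infty$, to a limit $\bar\sigma^2\in(0,\infty)$.*

**Proof.** Take $\epsilon\le1/3$, and take $p_1$ and $D$ as in the proof of Lemma B.2. For $p\in\mathcal P_t$,

$$\frac{f(x)p(x)^2}{\|p\|^2}\le(1+3\epsilon)\frac{(p_1p)(x)^2}{\int(p_1p)^2}\le(1+3\epsilon)K^1_{t+D}(x).$$

Thus $fK_t$ and $K_t^1$ both lie below $(1+3\epsilon)K_{t+D}^1$, and both integrate to $N(t)$. Hence

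$$\int|fK_t-K_t^1|\le2[(1+3\epsilon)N(t+D)-N(t)].$$

Since $\epsilon$ is arbitrary, the left side is $o(N(t))$. It remains to show that the probability measures $K_t^1\,dx/N(t)$ converge weakly.

In case (F) these measures are uniform. In case (P), the univariate orthonormal Legendre polynomials satisfy

$$x\varphi_k=b_{k+1}\varphi_{k+1}+b_k\varphi_{k-1},\qquad b_k=k/\sqrt{4k^2-1}\to1/2 .$$

So every moment of $\varphi_k^2\,dx$ converges to the corresponding moment of the arcsine law. For any fixed bound, all but $o(N(t))$ of the indices with $|k|\le t$ have every coordinate above that bound. Therefore $K_t^1\,dx/N(t)$ converges weakly to the product of $d$ arcsine laws. The limit $\bar\sigma^2$ is the integral of the continuous positive function $\sigma^2$ against the limiting measure. □
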